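# A SHARP SMOOTHNESS THRESHOLD FOR THE SUPERLINEAR CONVERGENCE OF THE BFGS METHOD WITH EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The BFGS method with exact line searches is applied to a uniformly convex function $F$ whose gradient need not be Lipschitz continuous in any neighborhood of the minimizer $z$. Suppose that the gradient is Hölder continuous with exponent $\nu$ on bounded sets, and that $\nabla F(x)=G(x-z)+O(\|x-z\|^{1+\alpha})$ with $G$ positive definite and $0<\alpha\le1$. The method is shown to converge Q-superlinearly from all starting data if $\nu>(1+\alpha)/(1+3\alpha)$. In three or more variables this bound is exact: at equality the convergence can be merely linear. Convergence itself is proved for every uniformly convex function with $\nu>3/7$, and it can fail in three variables if $\nu<1/3$.

AMS Classification: 90C30, 90C53

Key Words: Variable metric methods, superlinear convergence, Hölder continuous gradient.

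## 1. Introduction.

Ritter [13] gave a product form of the BFGS method with exact line searches and analyzed it by means of a trace identity. For a uniformly convex function with a bounded, Lipschitz continuous Hessian he showed that the iterates converge Q-superlinearly, that the step sizes tend to one, and that the matrices and their inverses stay bounded. The statement about the iterates also follows from the work of Powell [11] and Dixon [3].

Powell [12] and Byrd and Nocedal [2] treated inexact line searches. Griewank [4] obtained global convergence for Lipschitz continuous gradients, and R-superlinear convergence for uniformly convex functions whose gradient is strictly differentiable at the minimizer. Explicit rates were found by Rodomanov and Nesterov [14] and by Jin, Jiang and Mokhtari [6]. In all these results the gradient is Lipschitz continuous near the minimizer, so that each update adds a bounded amount to the trace of the Hessian approximation. For nonsmooth convex functions, Lewis and Overton [7], Guo and Lewis [5] and Xie [15] have given convergence theorems for special classes and examples of failure. These do not concern superlinear convergence.

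This paper determines how far Lipschitz continuity of the gradient can be relaxed in Ritter's theorem. A second derivative is required only at the minimizer. If the linear expansion of the gradient there has a remainder of order $1+\alpha$, $0<\alpha\le1$, then the critical Hölder exponent of the gradient is
$$\nu_\alpha=\frac{1+\alpha}{1+3\alpha}.$$
Above $\nu_\alpha$, all of Ritter's conclusions hold for uniformly convex functions, and the convergence has $n$-step order $1+\alpha$. At $\nu_\alpha$, and for $n\ge3$, the convergence can be linear with a factor arbitrarily close to one. The positive result is a special case of a criterion that does not refer to $\alpha$ (Theorems 3 and 4).

Our starting point is Ritter's trace identity. We split it into two parts, truncate one, and give the other a weight that decreases along the iteration.

## 2. Formulation of the problem and notation.

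Let $F$ be continuously differentiable on $E^n$, $n\ge2$. Transposition is indicated by a prime, and $A\preceq B$ means that $B-A$ is positive semidefinite. The letter $C$ stands for positive constants that do not depend on the iteration index. We write $a_j\asymp b_j$ if $C^{-1}b_j\le a_j\le Cb_j$.

For the convergence theorem we assume:

(2.1) There is $\mu>0$ such that $F(x)-\frac\mu2\|x\|^2$ is convex.

(2.2) On bounded sets, $\nabla F$ is Hölder continuous with an exponent $\nu>3/7$.

By (2.1), $F$ has a unique minimizer $z$. For a symmetric positive definite matrix $G$ put
$$\eta(r)=\sup_{0<\|x-z\|\le r}\frac{\|\nabla F(x)-G(x-z)\|}{\|x-z\|},\qquad 
L(r)=\sup_{\substack{\|x-z\|,\,\|\bar x-z\|\le r\\ x\ne\bar x}}\frac{\|\nabla F(x)-\nabla F(\bar x)\|}{\|x-\bar x\|^{1/2}} .$$
For superlinear convergence we assume in addition that, for some such $G$,
$$\int_0^1\frac{\eta(r)^2}{r}\,dr<\infty, \tag{2.3}$$
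$$\eta(r)L(r)^2=o(r)\quad\text{as } r\to0. \tag{2.4}$$

Under the hypotheses of [13] we have $\nu=1$, $\eta(r)=O(r)$ and $L(r)^2=O(r)$, so (2.1)–(2.4) hold. They also hold for $F(x)=\frac12\|x\|^2+(\sum_i|x^{(i)}|^{3/2})^2$, whose gradient is not Lipschitz continuous in any neighborhood of the minimizer. The next lemma relates (2.4) to the exponent $\nu_\alpha\in[\frac12,1)$.

**Lemma 1.** Let $\eta(r)=O(r^\alpha)$, $0<\alpha\le1$, and let $\nabla F$ be Hölder continuous near $z$ with exponent $\nu$. If $\nu=\nu_\alpha$, then $\eta(r)L(r)^2=O(r)$. If $\nu>\nu_\alpha$, then (2.4) holds.

Proof: Let $\Phi(x)=\nabla F(x)-G(x-z)$, and let $\kappa(r)$ be its Hölder constant for the exponent $\nu_\alpha$ on the ball $\|x-z\|\le r$. As $r\to0$, $\kappa(r)$ is bounded in the first case and tends to zero in the second.

On this ball, $\|\Phi(x)-\Phi(\bar x)\|$ is bounded both by $\kappa(r)\|x-\bar x\|^{\nu_\alpha}$ and by $Cr^{1+\alpha}$. The geometric mean of these bounds with weights $1/(2\nu_\alpha)$ and $1-1/(2\nu_\alpha)$ gives
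$$L(r)\le C\kappa(r)^{1/(2\nu_\alpha)}r^{(1-\alpha)/2}+Cr^{1/2}.$$
Both assertions follow. ∎

## 3. The algorithm.

The starting data are a point $x_0\ne z$ and a symmetric positive definite matrix $H_0$. With $g_j=\nabla F(x_j)$, the $j$th cycle is as follows.

*Step 1: Direction.* Set $s_j=H_jg_j$.

*Step 2: Step size.* Let $\sigma_j$ minimize $F(x_j-\sigma s_j)$ over $\sigma\ge0$, and set $x_{j+1}=x_j-\sigma_js_j$. Stop if $g_{j+1}=0$.

*Step 3: Update.* With
$$u_j=x_{j+1}-x_j,\qquad y_j=g_{j+1}-g_j,\qquad \Delta_j=y_j'u_j,\qquad w_j=u_j/\Delta_j,$$
set
$$H_{j+1}=(I-w_jy_j')H_j(I-y_jw_j')+\Delta_jw_jw_j'.$$

**Remark:** By [13, Theorem 1], whose proof is purely algebraic, Ritter's product form generates factors of these matrices. By Dixon's theorem [3], every method of the convex Broyden class, including the DFP method, generates the same points from the same starting data. Our statements about $x_j$ and $g_j$ therefore apply to these methods too.

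Put $\gamma_j=g_j'H_jg_j$. Since $g_{j+1}'u_j=0$, we have
$$\Delta_j=\sigma_j\gamma_j,\qquad w_j=-s_j/\gamma_j,\qquad g_j'w_j=-1,\qquad y_j'w_j=1.$$
Assumption (2.1) gives
$$\Delta_j\ge\mu\|u_j\|^2,\qquad F(x_j)-F(x_{j+1})\ge\tfrac\mu2\|u_j\|^2. \tag{3.1}$$
We use the standard facts (see [2]) that $H_{j+1}$ is positive definite and that
$$H_{j+1}^{-1}=H_j^{-1}-\frac{g_jg_j'}{\gamma_j}+\frac{y_jy_j'}{\Delta_j},\qquad \det H_{j+1}=\sigma_j\det H_j. \tag{3.2}$$

The matrices
$$P_j=H_j^{-1}-g_jg_j'/\gamma_j,\qquad Q_j=H_j-\gamma_jw_jw_j'$$
are positive semidefinite of rank $n-1$, and $Q_jg_j=0$. Let $D_j$ be the product of the nonzero eigenvalues of $Q_j$, and set
$$N_j=\operatorname{tr}P_j,\quad M_j=\operatorname{tr}Q_j,\quad q_j=H_jg_{j+1},\quad a_j=\frac{\|g_{j+1}\|^2}{\gamma_{j+1}},\quad b_j=\frac{\|q_j\|^2}{\gamma_{j+1}}.$$

The following theorem collects the algebraic relations that we need. They are variants of those in [11] and [13]. In particular, the sum of the two identities in ii) is Ritter's formula (4.16).

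**Theorem 1.** Suppose that $g_{j+1}\ne0$.

i) We have $q_j=Q_jg_{j+1}=Q_jy_j$ and $\gamma_{j+1}=g_{j+1}'q_j=y_j'q_j$. Moreover,
$$w_{j+1}=w_j-q_j/\gamma_{j+1},\qquad y_j'w_{j+1}=0,\qquad Q_{j+1}=R_j+u_ju_j'/\Delta_j,$$
where $R_j=Q_j-q_jq_j'/\gamma_{j+1}$ is positive semidefinite of rank $n-2$ and $R_jy_j=0$.

ii) $N_{j+1}=N_j-a_j+\|y_j\|^2/\Delta_j$ and $M_{j+1}=M_j-b_j+\|u_j\|^2/\Delta_j$.

iii) $\sqrt{a_jb_j}=\|g_{j+1}\|\,\|w_{j+1}-w_j\|\ge\max\{1,\|g_{j+1}\|/\|y_j\|\}$.

iv) The nonzero eigenvalues of $Q_j$ lie in $[1/N_j,M_j]$, and $D_{j+1}/D_j=a_j\Delta_j/\|g_j\|^2$.

Proof: The formulas for $q_j$ follow from $w_j'g_{j+1}=0$ and $Q_jg_j=0$. They imply $g_j'q_j=0$. By Step 3, $s_{j+1}=q_j-(y_j'q_j)w_j$. This gives the formulas for $\gamma_{j+1}$ and $w_{j+1}$, and hence $y_j'w_{j+1}=0$.

Because $(I-w_jy_j')w_j=0$, we may replace $H_j$ by $Q_j$ in Step 3. Therefore
$$H_{j+1}=Q_j-w_jq_j'-q_jw_j'+(\gamma_{j+1}+\Delta_j)w_jw_j'=R_j+\gamma_{j+1}w_{j+1}w_{j+1}'+\Delta_jw_jw_j'.$$
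The properties of $R_j$ follow from $R_j=Q_j-Q_jy_jy_j'Q_j/(y_j'Q_jy_j)$. This proves i). Taking traces in i) and (3.2) gives ii), and iii) follows from i) and the Cauchy–Schwarz inequality.

Next, $H_j^{-1}Q_j=I+g_jw_j'$ implies $Q_jP_jQ_j=Q_j$. A unit eigenvector $v$ of $Q_j$ with eigenvalue $\lambda>0$ thus satisfies $1/\lambda=v'P_jv\le N_j$. Finally, the adjugate of $Q_j$ is $D_jg_jg_j'/\|g_j\|^2$, so
$$\det H_j=\det(Q_j+\gamma_jw_jw_j')=\gamma_jD_j/\|g_j\|^2.$$
Together with (3.2) this proves iv). ∎

## 4. Convergence.

If the algorithm stops, it has found $z$. In this section and the next we suppose that it does not stop and that (2.1) and (2.2) hold.

The classical proofs use a uniform bound for $\|y_j\|^2/\Delta_j$. Here this quotient can be large, but only if $y_j$ is small (Lemma 2). As long as the gradients stay away from zero, Theorem 1 shows that such a step removes a large amount from at least one of the traces $N_j$ and $M_j$. Lemma 3 shows that too little is added to $M_j$ for this to continue.

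**Lemma 2.** If $\nabla F$ is Hölder continuous with exponent $\nu\in(0,1]$ and constant $K$ on the closed ball with center $x_{j+1}$ and radius $\|u_j\|$, then
$$\|y_j\|^{1+1/\nu}\le2(2K)^{1/\nu}\Delta_j .$$

Proof: This is the usual co-coercivity argument. The function $f(x)=F(x)-F(x_j)-g_j'(x-x_j)$ is nonnegative, with $f(x_{j+1})\le\Delta_j$ and $\nabla f(x_{j+1})=y_j$. The number $t=(\|y_j\|/2K)^{1/\nu}$ is at most $\|u_j\|$. Hence
$$0\le f(x_{j+1}-ty_j/\|y_j\|)\le\Delta_j-t\|y_j\|+Kt^{1+\nu}=\Delta_j-\tfrac12t\|y_j\|.\qquad∎$$

For $k\ge1$ set
$$T_k=3+\sum_{j<k}a_j+\max_{j\le k}(N_j+M_j),\qquad \Gamma_k=1+\sum_{j<k}\frac{\|u_j\|^2}{\Delta_j},\qquad S_k=\sum_{j<k}\sqrt{a_jb_j}.$$

**Lemma 3.** If $\|g_j\|\ge m>0$ for all $j$, then
$$\Gamma_k\le CT_k^{1/2}(\log T_k)^2,\qquad S_k\le CT_k^{3/4}\log T_k .$$

Proof: We omit the index $k$. By Theorem 1 ii), $\sum_{j<k}b_j\le M_0+\Gamma$. Hence
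$$S\le C\sqrt{T\Gamma}. \tag{4.1}$$
Put
$$d=T^{-1/4},\qquad X_j=\min\{d\|w_j\|,1\},\qquad J=\{j<k:\|u_j\|>d\}.$$
By (3.1), $\sum\|u_j\|^2<\infty$, so $J$ has at most $Cd^{-2}$ elements. The quotient $\|u_j\|^2/\Delta_j=\|u_j\|\,\|w_j\|$ is always at most $1/\mu$, and it is at most $d\|w_j\|$ if $j<k$ and $j\notin J$. Thus
$$\Gamma\le Cd^{-2}+C\sum_{j<k}X_j. \tag{4.2}$$

Let $\ell_j=\log D_j$. Theorem 1 iv) gives $|\ell_j|\le n\log T$ for $j\le k$. For $j<k$, $j\notin J$, we apply the inequality $1\le t-\log t$ to $t=D_{j+1}/D_j$ and use $X_j\Delta_j\le d\|u_j\|\le d^2$. This yields
$$X_j\le d^2a_j/m^2+X_j(\ell_j-\ell_{j+1}).$$
For $j\in J$ we have simply
$$X_j\le1+2n\log T+X_j(\ell_j-\ell_{j+1}).$$
By Theorem 1 iii), $|X_{j+1}-X_j|\le d\sqrt{a_jb_j}/m$. Summation by parts therefore gives
$$\sum_{j<k}X_j(\ell_j-\ell_{j+1})\le n(2+dS/m)\log T.$$
Inserting these estimates and (4.1) into (4.2), we obtain
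$$\Gamma\le C\big(d^{-2}+d^2T+d\sqrt{T\Gamma}\big)\log T=C\big(2T^{1/2}+T^{1/4}\Gamma^{1/2}\big)\log T.$$
This implies the bound for $\Gamma$. The bound for $S$ follows from (4.1). ∎

**Theorem 2.** If (2.1) and (2.2) hold, then $x_j\to z$ for all starting data.

Proof: Decreasing $\nu$ if necessary, we may assume that $p=1/\nu-1$ lies in $[1,4/3)$. The iterates are bounded, so Lemma 2 gives $\|y_j\|^2/\Delta_j\le C\|y_j\|^{-p}$.

Suppose that $\|g_j\|\ge m>0$ for all $j$. By Theorem 1 iii),
$$\sum_{j<k}\frac{\|y_j\|^2}{\Delta_j}\le C\Big(\sum_{j<k}\frac1{\|y_j\|}\Big)^p\le CS_k^p .$$
Theorem 1 ii) and Lemma 3 now give
$$T_k\le C(S_k^p+\Gamma_k)\le CT_k^{3p/4}(\log T_k)^2 .$$
Since $3p/4<1$, the sequence $\{T_k\}$ is bounded. By Lemma 3 so is $\{S_k\}$, which contradicts $S_k\ge k$.

Hence $\inf_j\|g_j\|=0$. The values $F(x_j)$ decrease, and (2.1) implies
$$\tfrac\mu2\|x_j-z\|^2\le F(x_j)-F(z)\le\|g_j\|^2/(2\mu).$$
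It follows that $x_j\to z$. ∎

## 5. Superlinear convergence.

We now assume (2.1)–(2.4). The substitution $x\mapsto G^{1/2}(x-z)$, $H_j\mapsto G^{1/2}H_jG^{1/2}$ preserves the algorithm and its step sizes. It also preserves the assumptions, because the new functions $\eta$ and $L$ are bounded by $C\eta(Cr)$ and $CL(Cr)$. We may therefore suppose that
$$z=0,\qquad F(0)=0,\qquad G=I,\qquad \mu\le1.$$
All estimates in this section are meant for sufficiently large $j$.

Put $\rho_j=\sqrt{2F(x_j)}$, $\eta_j=\eta(6\rho_j)$ and $d_j=8\eta_j\rho_j$. By Theorem 2 and (2.3), $\rho_j$ and $\eta_j$ decrease to zero, while $\|x_j\|/\rho_j\to1$ and $\|g_j\|/\rho_j\to1$. In particular $\|x_j\|,\|x_{j+1}\|\le2\rho_j$, and so
$$\|y_j-u_j\|\le d_j/2. \tag{5.1}$$
With
$$\varphi_j=N_j+M_j,\qquad \omega_j=\frac{\|y_j-u_j\|^2}{\Delta_j},\qquad \tau_j=a_j+b_j-2=\frac{\|q_j-g_{j+1}\|^2}{\gamma_{j+1}},$$
Ritter's identity reads
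$$\varphi_{j+1}=\varphi_j-\tau_j+\omega_j. \tag{5.2}$$

The difficulty is that (5.1) does not bound $\omega_j$ when $\|u_j\|$ is much smaller than $d_j$. We shall show that only finitely many such steps occur. Set
$$\beta=(2n+1)/\mu\ge5,\qquad \delta=(48\beta)^{-1/2},\qquad t_j=d_j/\|y_j\|.$$
Step $j$ is called *short* if $\|u_j\|<d_j$, *long* if $\|y_j\|\ge\delta\rho_j$, and *intermediate* otherwise.

For a short step, (5.1) gives $\|y_j\|\le\frac32d_j$. Hence $t_j\ge\frac23$, and the step is not long.

If a step is not short, then $\Delta_j\ge\frac12\|u_j\|^2$ and $\|y_j\|\le\frac32\|u_j\|$. Consequently
$$\omega_j\le\frac{d_j^2}{2\|u_j\|^2}\le\min\{\tfrac12,\tfrac98t_j^2\},\qquad \frac{\|y_j\|^2}{\Delta_j}\le2+\omega_j\le3. \tag{5.3}$$

For a long step, $\|u_j\|\ge\frac23\delta\rho_j$. Thus $\omega_j\le C\eta_j^2$, and (3.1) gives $\rho_{j+1}^2\le(1-\frac49\mu\delta^2)\rho_j^2$. Since $\eta$ is monotone, (2.3) implies
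$$\sum_{j\text{ long}}(\eta_j^2+\omega_j)<\infty. \tag{5.4}$$

If a step is not long, then $\|g_{j+1}\|\ge\|g_j\|-\delta\rho_j\ge\rho_j/2$. Theorem 1 iii) then gives
$$a_jb_j\ge\frac{\rho_j^2}{4\|y_j\|^2}\ge12\beta. \tag{5.5}$$

We replace $M_j$ by a truncated trace. Let $\psi_j$ be the sum of the positive eigenvalues of $Q_j-\frac2\mu I$.

**Lemma 4.** $\psi_{j+1}-\psi_j\le\min\{\beta-b_j,\;2\omega_j\}$.

Proof: We have $M_j-2n/\mu\le\psi_j\le M_j$. The first bound therefore follows from Theorem 1 ii) and (3.1).

For the second, let $Z$ be the positive part of $Q_j-\frac2\mu I$, so that $Q_j\preceq\frac2\mu I+Z$ and $\operatorname{tr}Z=\psi_j$. Let $\Pi$ be the orthogonal projection onto $y_j^\perp$. Since $R_jy_j=0$ and $R_j\preceq Q_j$,
$$R_j=\Pi R_j\Pi\preceq\tfrac2\mu\Pi+\Pi Z\Pi .$$
Furthermore, $u_j=\Pi u_j+\Delta_jy_j/\|y_j\|^2$ and $\Delta_j/\|y_j\|^2\le\|u_j\|^2/\Delta_j\le1/\mu$. Hence
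$$u_ju_j'/\Delta_j\preceq2\,\Pi u_ju_j'\Pi/\Delta_j+\tfrac2\mu(I-\Pi).$$
Adding these inequalities gives
$$Q_{j+1}-\tfrac2\mu I\preceq\Pi Z\Pi+2\,\Pi u_ju_j'\Pi/\Delta_j .$$
The right side is positive semidefinite. Its trace is at most $\psi_j+2\omega_j$, because $\Pi u_j=\Pi(u_j-y_j)$. The monotonicity of eigenvalues completes the proof. ∎

**Lemma 5.** Only finitely many steps are short.

Proof: Define
$$\lambda_j=(4\beta d_j/\rho_j)^2=(32\beta\eta_j)^2,\qquad V_j=\lambda_jN_j+\psi_j\ge0 .$$
The weights $\lambda_j$ decrease to zero. By Theorem 1 ii) and Lemma 4,
$$V_{j+1}-V_j\le\lambda_j\frac{\|y_j\|^2}{\Delta_j}-\lambda_ja_j+\min\{\beta-b_j,2\omega_j\}. \tag{5.6}$$
For a step that is not long, (5.5) gives
$$\lambda_ja_jb_j\ge4\beta^2t_j^2. \tag{5.7}$$

*Long steps.* By (5.3), the right side of (5.6) is at most $3\lambda_j+2\omega_j$. By (5.4), these bounds have a finite sum.

*Intermediate steps.* If $b_j\ge2\beta$, then $V_{j+1}-V_j\le3\lambda_j-\beta\le0$. If $b_j<2\beta$, then (5.5) gives $a_j\ge6$, and (5.7) gives $\lambda_ja_j\ge10t_j^2$. By (5.3),
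$$\lambda_ja_j\ge3\lambda_j+5t_j^2\ge\lambda_j\|y_j\|^2/\Delta_j+2\omega_j ,$$
so again $V_{j+1}\le V_j$.

*Short steps.* The ball in Lemma 2 lies in $\{\|x\|\le6\rho_j\}$. That lemma, with exponent $\frac12$, and (2.4) give
$$\lambda_j\frac{\|y_j\|^2}{\Delta_j}\le\frac{8\lambda_jL(6\rho_j)^2}{\|y_j\|}=1024\,\beta^2\,\frac{\eta(6\rho_j)L(6\rho_j)^2}{\rho_j}\,t_j\le\beta t_j .$$
By (5.7), $\lambda_ja_j+b_j\ge4\beta t_j$. Since $t_j\ge\frac23$, we get $V_{j+1}-V_j\le\beta-3\beta t_j\le-\beta$.

Thus the increases of the nonnegative sequence $\{V_j\}$ have a finite sum, while each short step lowers it by at least $\beta$. ∎

**Lemma 6.** All but finitely many steps are long, the sequence $\{\varphi_j\}$ is bounded, and $\sum(\eta_j^2+\tau_j)<\infty$.

Proof: By Lemma 5 we may disregard short steps. For an intermediate step, (5.3) and (5.5) give $\omega_j\le\frac12$ and $\tau_j\ge2$, so (5.2) yields $\varphi_{j+1}\le\varphi_j-1$. For a long step, $\varphi_{j+1}\le\varphi_j+\omega_j$. Because of (5.4) and $\varphi_j\ge0$, only finitely many steps are intermediate. The other assertions now follow from (5.2) and (5.4). ∎

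**Theorem 3.** Let (2.1)–(2.4) hold. Then, for all starting data,

i) $\sigma_j\to1$,

ii) $\|g_{j+1}\|/\|g_j\|\to0$,

iii) $\|x_{j+1}-z\|/\|x_j-z\|\to0$.

The numbers $\sigma_j-1$ and the quotients in ii) and iii) are square summable.

Proof: Since $a_jb_j\ge1$ and $a_j+b_j\to2$, we have $a_j\to1$. Hence
$$\|q_j-g_{j+1}\|=\sqrt{\tau_j/a_j}\,\|g_{j+1}\|\le C\sqrt{\tau_j}\,\|g_{j+1}\| .$$
Put $\varepsilon_{j+1}=\eta_j+\sqrt{\tau_j}$. By Lemma 6, $\sum\varepsilon_j^2<\infty$.

Step $j$ is long, so $\|y_j-u_j\|\le C\eta_j\|u_j\|$. Using $u_j'g_{j+1}=0$ we find
$$\gamma_{j+1}=(y_j-u_j)'q_j+u_j'(q_j-g_{j+1})\le C\varepsilon_{j+1}\|u_j\|\,\|g_{j+1}\| .$$
Now $s_{j+1}=q_j-\gamma_{j+1}w_j$ and $\|w_j\|\le2/\|u_j\|$. Therefore
$$\|s_{j+1}-g_{j+1}\|\le C\varepsilon_{j+1}\|g_{j+1}\|. \tag{5.8}$$

In the identity
$$g_{j+1}-(1-\sigma_j)s_j=(g_j-s_j)+(y_j-u_j)$$
the two vectors on the left are orthogonal. By (5.1), (5.8) and $\eta_j\le\varepsilon_j$,
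$$\|g_{j+1}\|^2+(1-\sigma_j)^2\|s_j\|^2\le C\varepsilon_j^2\|g_j\|^2 .$$
Since $\|s_j\|\asymp\|g_j\|\asymp\|x_j-z\|$, the theorem follows. ∎

The matrices also remain bounded. From this we obtain an $n$-step estimate of the kind that Burmeister [1] proved for smooth functions.

**Theorem 4.** Let (2.1)–(2.4) hold. Then $\{\|H_j\|\}$ and $\{\|H_j^{-1}\|\}$ are bounded, and for large $j$
$$\|x_{j+n}-z\|\le C\,\eta(C\|x_j-z\|)\,\|x_j-z\| .$$

Proof: We have
$$\operatorname{tr}H_j^{-1}+\operatorname{tr}H_j=\varphi_j+a_{j-1}\big(1+\|s_j\|^2/\|g_j\|^2\big),$$
which is bounded by Lemma 6 and (5.8).

Fix a large $j$, and put $\kappa=\eta_j\rho_j$ and $v_i=u_i/\|u_i\|$. For $l\ge j$ we have
$$\|u_l\|\asymp\|y_l\|\asymp\|g_l\|\asymp\rho_l,\qquad \gamma_l\asymp\Delta_l\asymp\rho_l^2,\qquad \|y_l-u_l\|\le4\eta_j\rho_l .$$
We claim that, for $j\le i<l\le j+n$,
$$|g_l'v_i|\le C\kappa,\qquad \|H_l^{-1}v_i-v_i\|\le C\kappa/\rho_l,\qquad |u_l'v_i|\le C\kappa .$$
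The third inequality follows from the first two, because $H_l^{-1}u_l=-\sigma_lg_l$. The first two hold for $l=i+1$, because $g_{i+1}'u_i=0$ and $H_{i+1}^{-1}u_i=y_i$. If all three hold for $l$, then $|y_l'v_i|\le C\kappa$. The first two then follow for $l+1$ from $g_{l+1}=g_l+y_l$, (3.2) and $\rho_{l+1}\le\rho_l$. The induction has at most $n$ steps, so the constants do not depend on $j$.

The off-diagonal entries of the Gram matrix of $v_j,\dots,v_{j+n}$ are thus at most $C\kappa/\rho_{j+n}$ in modulus. This matrix is singular and has unit diagonal, so one of these entries has modulus at least $1/n$. Hence $\rho_{j+n}\le C\eta_j\rho_j$. ∎

## 6. Sharpness of the threshold.

We now show that $o(r)$ in (2.4) cannot be replaced by $O(r)$. As in earlier examples for variable metric methods [10], [9], [8], the iterates and gradients are prescribed first and the function is fitted to them. Two kinds of steps alternate. A very short step crosses a thin layer of high curvature, and the resulting update spoils the direction of the next step.

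We work in $E^3$ with positive numbers $r_i,\zeta_i$ and angles $\theta_i\in(0,\pi/2)$, $i\ge1$, such that
$$r_{i+1}=r_i\cos\theta_i-\zeta_i .$$
Put $h_i=r_i\sin\theta_i$. Two choices will be used.

(A) Given $0<\alpha\le1$ and $0<c<1$, let
$$\nu=\nu_\alpha,\qquad\cos\theta_i=c,\qquad\zeta_i=c^{(1+\alpha)i},\qquad r_i=c^i+\zeta_i/(c-c^{1+\alpha}).$$

(B) Given $0<\nu<1/3$, choose $K\ge2$ with $4+2/K\le1+1/\nu$. Let
$$\sin\theta_i=4^{-i},\qquad\zeta_i=4^{-Ki},\qquad r_1=1.$$
Here $0<r_i-r_{i+1}\le2\cdot16^{-i}$, so $r_i\ge\frac12$.

In both cases $h_i$ decreases, $\zeta_i$ decreases geometrically, and $\zeta_i=o(h_i)$.

Starting with an orthonormal basis $e_1,f_1,f_0$, define
$$e_{i+1}=\cos\theta_i\,e_i+\sin\theta_i\,f_{i-1},\qquad f_{i+1}=-\sin\theta_i\,e_i+\cos\theta_i\,f_{i-1}.$$
Every triple $e_i,f_i,f_{i-1}$ is then orthonormal. From now on $i\ge i_0$, where $i_0$ is sufficiently large. We prescribe the gradients
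$$g_{2i}=r_ie_i+\zeta_ie_{i+1},\qquad g_{2i+1}=r_ie_i-\zeta_ie_{i+1}=r_{i+1}e_{i+1}-h_if_{i+1}. \tag{6.1}$$
Their differences are
$$y_{2i}=-2\zeta_ie_{i+1},\qquad y_{2i+1}=h_if_{i+1}+\zeta_{i+1}e_{i+2}. \tag{6.2}$$
Let $w_{2i+1}=f_{i+1}/h_i$, and determine $w_{2i}$ by
$$e_i'w_{2i}=-\frac1{2r_i},\qquad e_{i+1}'w_{2i}=-\frac1{2\zeta_i},\qquad f_i'w_{2i}=\frac1{2h_{i-1}}. \tag{6.3}$$
Then
$$g_j'w_j=-1,\qquad g_{j+1}'w_j=0,\qquad y_{2i+1}'w_{2i+2}=0. \tag{6.4}$$
Finally, set $u_j=\Delta_jw_j$, where
$$\Delta_{2i+1}=h_i^2,\qquad \Delta_{2i}=\frac{4\zeta_i^2\zeta_{i+1}^2\sin^2\theta_{i+1}}{r_{i+1}^2-\zeta_{i+1}^2\big(\cos\theta_{i+1}-\zeta_i\sin\theta_{i+1}/h_{i-1}\big)^2}. \tag{6.5}$$

We have $\Delta_{2i}\asymp\zeta_i^4r_i^{-2}\sin^2\theta_i$. This is of order $\zeta_i^{4-2/(1+\alpha)}=\zeta_i^{1+1/\nu}$ in case (A), and of order $\zeta_i^{4+2/K}$ in case (B). Also $\|w_{2i}\|\le C/(\zeta_i\sin\theta_i)$ by (6.3). Hence
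$$\zeta_i^{1+1/\nu}\le C\Delta_{2i},\qquad \|u_{2i}\|=o(\zeta_i),\qquad \|u_{2i}\|^2=o(\Delta_{2i}). \tag{6.6}$$

By (6.2) and (6.6), $\|y_j-u_j\|\le C\zeta_i$ for $j=2i,2i+1$. We can therefore define the points
$$x_j=g_j+\sum_{l\ge j}(y_l-u_l).$$
They satisfy $x_{j+1}-x_j=u_j$ and
$$\|x_j-g_j\|+\|x_j-r_ie_i\|\le C\zeta_i\qquad(j=2i,\,2i+1). \tag{6.7}$$

**Lemma 7.** There is a function $F$ satisfying (2.1), with minimizer $0$, whose gradient is Hölder continuous with exponent $\nu$ on bounded sets and satisfies $\nabla F(x_j)=g_j$ for $j\ge2i_0$. In case (A), $\|\nabla F(x)-x\|\le C\|x\|^{1+\alpha}$. In case (B), $F(x)=\frac12\|x\|^2$ near $0$.

Proof: We first separate the points $r_ie_i$. Let $k>i$. In case (A),
$$\|r_ke_k-r_ie_i\|\ge r_i-r_{i+1}\ge(1-c)h_i.$$
In case (B), $r_{i+1}e_{i+1}-r_ie_i=h_if_{i+1}-\zeta_ie_{i+1}$ and $h_{i+1}\le h_i/4$, so $\|r_ke_k-r_ie_i\|\ge h_i/2$. Thus for some fixed $\varepsilon\in(0,\frac12)$ the closed balls $B_i$ with centers $r_ie_i$ and radii $\varepsilon h_i$ are disjoint. On $B_i$ we have $\|x\|\ge r_i/2$.

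Choose smooth functions $\chi_i$ with values in $[0,1]$ and support in $B_i$, equal to one on the concentric ball of half the radius, such that $\|\nabla\chi_i\|\le C/h_i$ and $\|\nabla^2\chi_i\|\le C/h_i^2$. By (6.7), $\chi_i=1$ near $x_{2i}$ and $x_{2i+1}$.

Fix a smooth convex function $\phi$ on the real line that vanishes on $(-\infty,0]$ and has slope one on $[1,\infty)$. Put $v_i=y_{2i}-u_{2i}$ and $m_i=v_i'u_{2i}$. By (6.6), $\|v_i\|\le C\zeta_i$ and $m_i=\Delta_{2i}-\|u_{2i}\|^2\asymp\Delta_{2i}$. The convex function
$$\ell_i(x)=(g_{2i}-x_{2i})'(x-x_{2i})+m_i\,\phi\big(v_i'(x-x_{2i})/m_i\big)$$
has gradient $g_j-x_j$ at $x_j$ for $j=2i,2i+1$. On $B_i$, (6.6) and (6.7) give
$$|\ell_i|\le C\zeta_ih_i,\qquad \|\nabla\ell_i\|\le C\zeta_i,\qquad \|\nabla^2\ell_i\|\le C\zeta_i^2/m_i\le C\zeta_i^{1-1/\nu}.$$
Consequently $F_i=\chi_i\ell_i$ satisfies, on all of $E^3$,
$$\|\nabla F_i\|\le C\zeta_i,\qquad -C(\zeta_i/h_i)I\preceq\nabla^2F_i\preceq C\zeta_i^{1-1/\nu}I .$$
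In particular,
$$\|\nabla F_i(x)-\nabla F_i(\bar x)\|\le C\min\{\zeta_i,\ \zeta_i^{1-1/\nu}\|x-\bar x\|\}\le C\|x-\bar x\|^\nu .$$

Set $F(x)=\frac12\|x\|^2+\sum_{i\ge i_0}F_i(x)$. The series and the series of its gradients converge uniformly. For large $i_0$, every partial sum of $F$ has Hessian $\succeq\frac12I$, so (2.1) holds with $\mu=\frac12$. Any two points meet the supports of at most two terms, which gives the Hölder continuity.

By construction $\nabla F(x_j)=g_j$ and $\nabla F(0)=0$. The last two assertions follow from $\|x\|\ge r_i/2$ on $B_i$, since $\zeta_i\le r_i^{1+\alpha}$ in case (A) and $r_i\ge\frac12$ in case (B). ∎

**Lemma 8.** Applied to this function at $x_{2i_0+1}$ with a suitable positive definite matrix, the algorithm generates the points $x_j$, $j\ge2i_0+1$.

Proof: Put $\hat Q_i=f_if_i'+\Delta_{2i}w_{2i}w_{2i}'$. This matrix has rank two and annihilates $g_{2i+1}$. By (6.1), (6.3) and (6.5),
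$$g_{2i+3}'\hat Q_ig_{2i+2}=r_{i+1}^2\,e_{i+1}'\hat Q_ie_{i+1}-\zeta_{i+1}^2\,e_{i+2}'\hat Q_ie_{i+2}=0. \tag{6.8}$$

Suppose that the algorithm is at $x_j$ and that its normalized direction $-s_j/\gamma_j$ is the prescribed vector $w_j$. By (6.4) and strict convexity, the line search then ends at $x_{j+1}$, and $y_j'u_j$ is the prescribed number $\Delta_j$. It therefore suffices to identify the directions.

We show by induction that at $x_{2i+1}$ the normalized direction is $w_{2i+1}$ and $Q_{2i+1}=\hat Q_i$. For $i=i_0$ this holds if the starting matrix is $\hat Q_i+w_{2i+1}w_{2i+1}'$, which is positive definite.

Assume the statement for $i$. By Theorem 1 i), the next direction is
$$w=w_{2i+1}-\hat Q_ig_{2i+2}/\gamma_{2i+2},$$
and it satisfies $g_{2i+2}'w=-1$ and $y_{2i+1}'w=0$. From (6.8) and $g_{2i+3}'f_{i+1}=0$ we also get $g_{2i+3}'w=0$. The vectors $g_{2i+2}$, $g_{2i+3}$, $y_{2i+1}$ are linearly independent, so (6.4) shows that $w=w_{2i+2}$. Moreover,
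$$Q_{2i+2}=R+f_{i+1}f_{i+1}',$$
where $R=R_{2i+1}$ has rank one and $Ry_{2i+1}=0$.

Since $f_{i+1}'y_{2i+2}=0$, we have $q_{2i+2}=Ry_{2i+2}$. As $R$ has rank one, $q_{2i+2}q_{2i+2}'/\gamma_{2i+3}=R$. Thus $Q_{2i+3}=\hat Q_{i+1}$.

The following direction, $w_{2i+2}-Ry_{2i+2}/\gamma_{2i+3}$, is orthogonal to both $y_{2i+2}$ and $y_{2i+1}$. By (6.2) it is a multiple of $f_{i+2}$. Its product with $g_{2i+3}$ is $-1$, so it equals $w_{2i+3}$. ∎

**Theorem 5.** Let $n\ge3$.

i) Let $0<\alpha\le1$ and $0<c<1$. There are a function $F$ and starting data such that (2.1) holds, $\nabla F$ is Hölder continuous with exponent $\nu_\alpha$ on bounded sets, $\eta(r)=O(r^\alpha)$, and
$$\|x_j-z\|\asymp c^{j/2}.$$
This function satisfies (2.1)–(2.3) and $\eta(r)L(r)^2=O(r)$.

ii) Let $0<\nu<1/3$. There are a function $F$ and starting data such that (2.1) holds, $\nabla F$ is Hölder continuous with exponent $\nu$ on bounded sets, $F$ is quadratic near $z$, and $\{x_j\}$ converges to a point different from $z$.

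Proof: For $n=3$ apply Lemmas 7 and 8 and renumber the iterates. In case (A), the rate follows from (6.7) and $r_i\asymp c^i$, and the bound for $\eta L^2$ follows from Lemma 1. In case (B), the points $r_ie_i$ converge to a point of norm at least $\frac12$, and by (6.7) so do the iterates.

For $n>3$, add half the squared norm of the remaining variables, start these variables at zero, and use a block diagonal starting matrix. ∎

Lemma 1 and Theorems 3, 4 and 5 i) together give the characterization stated in the introduction.

**Corollary.** Let $n\ge3$ and $0<\alpha,\nu\le1$. Consider the functions that satisfy (2.1) and $\eta(r)=O(r^\alpha)$ and whose gradient is Hölder continuous with exponent $\nu$ on bounded sets. The algorithm terminates or converges Q-superlinearly for all these functions and all starting data if and only if
$$\nu>\frac{1+\alpha}{1+3\alpha}.$$
In that case every infinite run also satisfies $\|x_{j+n}-z\|=O(\|x_j-z\|^{1+\alpha})$.

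For convergence alone, Theorems 2 and 5 ii) leave the exponents $1/3\le\nu\le3/7$ undecided.
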